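# Bandit Pareto Set Identification: the Price of Unknown Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget Pareto set identification with $K$ arms and $D$ objectives, when each objective has its own unknown noise scale. The Pareto set does not depend on the units of the objectives, but existing algorithms do. We determine the cost of not knowing these units. For arms with finite variance, a Kraft inequality characterizes the achievable guarantees, up to constants depending on $D$. With no prior knowledge, the optimal overhead is $\Theta(\log K)$ for one objective and $\Theta(K)$ for two or more, so that uniform sampling becomes minimax optimal. When the means have polynomial spread, the optimal overhead is $\Theta(\log^D K)$. Lighter tails allow the units to be learned: for $D\ge2$ and subgaussian instances of complexity $h$, the minimax budget for error $\delta$ is $\Theta\big((h+K\sqrt{h\log h})\log(1/\delta)\big)$. The upper bounds come from one elimination scheme, which includes a variance-aware algorithm whose only input is the budget.

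## 1 INTRODUCTION

In a multi-objective bandit, each pull of an arm returns a noisy vector of $D$ criteria. Pareto Set Identification (PSI) asks for the arms whose mean is not beaten in every criterion by another arm. This is the natural goal when the criteria share no common scale, such as an antibody titre and a cellular response. Rescaling an objective leaves the Pareto set unchanged.

Kone, Kaufmann and Richert (2024) introduced Empirical Gap Elimination (EGE) for PSI with a fixed budget $T$. Its error decays like $\exp(-cT/(H\log K))$, where $H$ is a sum of inverse squared gaps. For $D=1$, EGE reduces to Successive Rejects (Audibert et al., 2010) or Sequential Halving (Karnin et al., 2013), which need no information on the noise level. For $D\ge2$, it weighs a difference in one objective against a difference in another, so the objectives must first be normalized to the same noise level. If the normalization is wrong by a factor $A$, the guaranteed exponent can shrink by $A^2$. Kone et al. list variance-aware gaps as an open direction. Can the normalization be avoided, or learned within the same budget?

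We answer both questions with matching bounds. Fixed-budget elimination can be viewed as confidence-based elimination with the largest radius that the budget can afford. With unknown units the radius is a vector, and there are many maximal affordable radii. Our scheme, Frontier Elimination (FE), keeps every comparison that one of them leaves unresolved. Our lower bounds show that the cost of doing so is unavoidable.

Theorems 1 and 2 characterize the guarantees that can hold simultaneously for different units. Under finite variance, scales known up to a factor $A$ cost an overhead of about $(\log A)^{D-1}\log K$, compared with $A^2\log K$ in the guarantee of EGE. Completely unknown scales remove the entire worst-case benefit of adaptive sampling as soon as $D=2$ (Corollary 1). In Section 5 we give variance-aware algorithms (Theorems 3 and 4) and determine the cost of learning the units under lighter tails (Theorem 5). Table 1 summarizes the rates.

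**Related work.** The gaps and the complexity $H$ are due to Auer et al. (2016). The later work on PSI that we know of takes the relative noise scales as given. For example, Crepon et al. (2024) and Kone et al. (2025) assume a known covariance, and the cost-aware version of EGE by Xue et al. (2026) assumes normalized objectives.

With one objective, Carpentier and Locatelli (2016) proved that a factor $\log K$ is necessary when $H$ is unknown; see also Degenne (2023) and Goldberger (2026). Our lower bounds hold even when a bound on $H$ is known. Unknown variances were studied for scalar Gaussian arms by Jourdan et al. (2023) and Lalitha et al. (2023). Cho and Kallus (2026) obtain asymptotic nonparametric guarantees after a burn-in period. The reduction of Balagopalan et al. (2026) starts from a fixed-confidence algorithm, but without a bound on the noise no such algorithm has finite expected sample size (Glynn and Juneja, 2018).

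Several of our tools are borrowed. Hiding a change of mean in rare jumps goes back to Bahadur and Savage (1956), and appears for bandits in Kagrecha et al. (2020), Hadiji and Stoltz (2023) and Genalti and Metelli (2026). We combine it with a multi-scale argument in the style of Carpentier and Locatelli. From Kone et al. (2024) we take the invariant that a dominated arm keeps its best dominator. The intervals of Theorem 4 are in the spirit of Kuchibhotla et al. (2024).

## 2 SETTING

An instance $\nu$ consists of $K\ge2$ distributions on $\mathbb R^D$ with means $\theta_1,\dots,\theta_K$. Write $x\prec y$ if $x^d<y^d$ for every $d$. The Pareto set is $\mathcal S^\star=\{a:\nexists b,\ \theta_a\prec\theta_b\}$, and the other arms are called sub-optimal. An algorithm makes at most $T$ adaptive, possibly randomized pulls and returns a set $\widehat S_T$. Its error is $e_T(\nu)=\mathbb P_\nu(\widehat S_T\neq\mathcal S^\star)$. We denote by $X_{i,t}$ the $t$-th sample of arm $i$.

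**Definition 1.** For $2\le p\le\infty$, let $\mathcal L_p$ be the class of centered real variables $\zeta$ with $\|\zeta\|_p\le1$. Let $\mathcal G$ be the class of centered $1$-subgaussian variables. Given one of these classes $\mathcal C$, the instance $\nu$ has *$\mathcal C$-units* $\sigma\in(0,\infty)^D$ if $(X_{i,1}^d-\theta_i^d)/\sigma_d\in\mathcal C$ for all $i$ and $d$.

Every class is contained in $\mathcal L_2$, and the objectives may be arbitrarily dependent. The model of Kone et al. (2024) is $\mathcal G$ with $\sigma_1=\dots=\sigma_D$.

**Gaps.** Given units $\sigma$, define for distinct arms $a,b$
$$\mathrm m(a,b)=\min_d\frac{\theta_b^d-\theta_a^d}{\sigma_d}.$$
With $x^\pm=\max(\pm x,0)$, set
$$\Delta_a^\star=\max_{b\ne a}\mathrm m(a,b),\qquad c(a,b)=(\Delta_a^\star)^++\mathrm m(a,b)^-,\qquad \Delta_i=\min_{(a,b):\,i\in\{a,b\}}c(a,b).\tag{1}$$

**Lemma 1.** *The $\Delta_i$ are the gaps of Kone et al. (2024) for the rescaled means $\theta_i^d/\sigma_d$. In particular, $\Delta_i=\Delta_i^\star$ when $i$ is sub-optimal.*

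We assume that the ordered gaps satisfy $0<\Delta_{(1)}\le\dots\le\Delta_{(K)}$, and let
$$H(\nu,\sigma)=\sum_i\Delta_i^{-2},\qquad H_2(\nu,\sigma)=\max_k k\Delta_{(k)}^{-2}\le H(\nu,\sigma).$$
At most $t^2H_2$ arms have a gap of at most $t$.

**Prior knowledge.** The *cell* of $\sigma$ is
$$u(\sigma)=\big(\lceil\log_2(\sigma_d/\sigma_D)\rceil\big)_{d<D}\in\mathbb Z^{D-1}.$$
There is a single cell when $D=1$. Let $U\subseteq(0,\infty)^D$ be a nonempty cone of plausible units. The *minimax budget* $T^\star_{\mathcal C}(U,h,\delta)$ is the least $T$ for which some algorithm has $e_T(\nu)\le\delta$ on every $\nu$ that has $\mathcal C$-units $\sigma\in U$ with $H(\nu,\sigma)\le h$. The algorithm may depend on $\mathcal C$, $U$, $h$ and $\delta$.

We also use a condition that does not involve units. An instance has *spread at most $A$* if, in every objective, each nonzero difference of two means is at least $1/A$ times the largest one.

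## 3 ALGORITHMS

### 3.1 Frontier Elimination

In round $r$, FE holds a set $P_r$ of ordered pairs. The pair $(a,b)$ stands for the open question of whether $b$ dominates $a$. Let $V(Q)$ be the set of arms appearing in a set of pairs $Q$. The arms in $V(P_r)$ are *active*, and have estimates $\widehat\theta_i$.

A *test* is an array of radii $w=(w_i^d)\ge0$. It declares
$$a<_d^w b\quad\text{if}\quad\widehat\theta_a^d+w_a^d<\widehat\theta_b^d-w_b^d.$$
The arms it finds dominated and the pairs it leaves open are
$$\mathrm{Dom}_r(w)=\{a:\text{some }(a,b)\in P_r\text{ has }a<_d^wb\text{ for all }d\},$$
$$P_r(w)=\{(a,b)\in P_r:\ a\notin\mathrm{Dom}_r(w)\text{ and no }d\text{ has }b<_d^wa\}.$$
Increasing $w$ shrinks $\mathrm{Dom}_r(w)$ and enlarges $P_r(w)$. A *chain* is a set of tests that is totally ordered entrywise.

FE uses countably many chains, and chain $u$ has a *price* $\rho_u\in[2,K]$. The prices must satisfy the Kraft inequality
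$$\mathcal K(\rho):=\sum_u\frac{\lfloor\log_2(K/\rho_u)\rfloor}{\rho_u}\le1.\tag{2}$$
For $T\ge2K$, set
$$R=\lceil\log_2K\rceil,\qquad n_r=2^{r-1}\Big\lfloor\frac T{2K}\Big\rfloor,\qquad k_{u,r}=\frac{2^{1-r}K}{\rho_u}.$$

> **Algorithm 1: Frontier Elimination**
>
> Let $P_1$ contain all ordered pairs of distinct arms. For $r=1,\dots,R$, while $P_r\ne\emptyset$:
>
> 1. Pull each active arm until it has $n_r$ samples, and compute the estimates.
> 2. Call a test $w$ of chain $u$ *affordable* if $|V(P_r(w))|\le k_{u,r}$. Stop if there is none.
> 3. Let $P_{r+1}$ be the union of $P_r(w)$ over all affordable tests.
> 4. Reject the arms that belong to $\mathrm{Dom}_r(w)$ for every affordable test.
>
> Return the arms that were never rejected.

The schedule satisfies
$$\frac T{4\rho_u}\le n_rk_{u,r}\le\frac T{2\rho_u}.\tag{3}$$
The sets $P_r(w)$ are nested within a chain. Chain $u$ therefore adds at most $k_{u,r}$ arms to $V(P_{r+1})$, and each needs $n_r$ more samples. It adds none when $k_{u,r}<2$, that is, when $r>\lfloor\log_2(K/\rho_u)\rfloor$. Hence FE uses at most $T/2+\mathcal K(\rho)T/2\le T$ samples, and $P_{R+1}=\emptyset$.

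### 3.2 Particular Instances

The right price for $N\in\mathbb N\cup\{\infty\}$ equally treated chains is
$$\pi(N)=\min\big\{K,\ \bar N\log_2(2K/\bar N)\big\},\qquad\bar N=\min(N,K).$$

**Lemma 2.** *If $N$ chains have price $\pi(N)$, then $\mathcal K\le1$. If they have price $\max(2,\pi(N)/8)$ and $K\ge4$, then $\mathcal K\ge1/4$.*

We consider three instances. Estimates are empirical means unless stated otherwise.

- **FE-$\rho$** has one chain for each cell $u\in\mathbb Z^{D-1}$, with any prices satisfying (2). Chain $u$ consists of the tests $w_i^d=t2^{u_d}$ for $t>0$, where $u_D=0$.
- **FE-Spread** takes a bound $A$ on the spread and sets $L=\lceil\log_2A\rceil+2$. Let $W^d$ be the range of the active estimates in objective $d$. The tests are $w_i^d=2^{-j_d}W^d$ for $j\in\{1,\dots,L\}^D$. Fixing $j_1,\dots,j_{D-1}$ gives $L^{D-1}$ chains, each with price $\pi(L^{D-1})$.
- **FE-Student** has the single chain $w_i^d=t\,\widehat s_i^d$ for $t>0$, where $(\widehat s_i^d)^2$ is the unbiased sample variance. Its price is $\pi(1)=\log_2(2K)$.

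The last two are unaffected by any change of origin or unit in the objectives.

## 4 THEORETICAL GUARANTEES

The price of a cell replaces the factor $\log K$ in the guarantee of EGE.

**Theorem 1.** *Let $\mathcal K(\rho)\le1$ and $T\ge2K$.*

*(a) If $\nu$ has $\mathcal G$-units $\sigma$, then FE-$\rho$ satisfies*
$$e_T(\nu)\le2KDR\exp\Big(-\frac T{3200\,\rho_{u(\sigma)}H_2(\nu,\sigma)}\Big).$$

*(b) If $\nu$ has $\mathcal L_2$-units $\sigma$, then FE-$\rho$ with median-of-means estimates on $B=\lceil8\log(KDR/\delta)\rceil$ blocks satisfies $e_T(\nu)\le\delta$ whenever*
$$T\ge B\big(2K+12800\,\rho_{u(\sigma)}H_2(\nu,\sigma)\big).$$

*On instances of spread at most $A$, FE-Spread satisfies (a) and (b) with $\pi(L^{D-1})$ in place of $\rho_{u(\sigma)}$.*

For example, (2) holds for
$$\rho_u=\min\big\{K,\ C(1+\|u\|_\infty)^{D-1}\log^2(2+\|u\|_\infty)\log_2(2K)\big\}$$
with a suitable $C=C(D)$. A normalization that is wrong by an *unknown* factor $A$ then costs only a polylogarithm of $A$.

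### 4.1 Lower Bound

The Kraft inequality is necessary for every algorithm, up to a constant factor in the prices.

**Theorem 2.** *Let $K\ge\max(4,2D)$. Take either $\mathcal C=\mathcal L_2$ and $h>0$, or $\mathcal C=\mathcal G$ and $0<h\le1$. There is a constant $C_D$ such that the following holds for every algorithm and every $T$.*

*(a) Let $\rho\in[2,K]^{\mathbb Z^{D-1}}$ satisfy $\mathcal K(\rho)\ge1/4$. Some instance $\nu$ has $\mathcal C$-units $\sigma$ with $\rho_{u(\sigma)}H(\nu,\sigma)\le h$ and*
$$e_T(\nu)\ge\tfrac12\exp(-C_DT/h).\tag{4}$$
*Moreover $\rho_{u(\sigma)}\le K/2$, and $\sigma$ can be taken proportional to a representative of its cell fixed in advance.*

*(b) Let $A\ge\max(K,81)$. Some instance of spread at most $A$ has $\mathcal C$-units $\sigma$ with $\pi(L^{D-1})H(\nu,\sigma)\le h$ and satisfies (4).*

**Corollary 1.** *Let $K\ge\max(4,2D)$, $h\ge K$ and $\delta\le1/K$. If the cone $U$ meets $N$ cells, then, up to constants depending only on $D$,*
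$$T^\star_{\mathcal L_2}(U,h,\delta)\asymp\pi(N)\,h\log(1/\delta).$$
*For instances with arbitrary units and spread at most $A\ge\max(K,81)$, the same formula holds with $N=L^{D-1}$.*

When $\sigma$ is known exactly, a budget of order $h\log(1/\delta)$ suffices (Appendix A.4). Thus $\pi(N)$ is the overhead caused by the units. There are four notable cases.

- If the ratios $\sigma_d/\sigma_{d'}$ are known, and in particular if $D=1$, the overhead is $\Theta(\log K)$.
- If the ratios are known up to a factor $A$, then $N\asymp(1+\log A)^{D-1}$.
- If the units are unknown and the spread is at most $K^c$ for a fixed $c\ge1$, the overhead is $\Theta(\log^DK)$ as $K\to\infty$.
- If nothing is known and $D\ge2$, the overhead is $\Theta(K)$. It is attained by $\rho\equiv K$, for which FE makes one round of uniform sampling.

**Remark 1.** For $D=2$, an overhead of order $K$ requires ratios that are exponential in $K$. With about $\log_2K$ objectives, ratios of $\sqrt K$ already force an overhead of order $K/D$ (Appendix C.3).

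| Noise, with unknown units | $D=1$ | $D\ge2$ |
|---|---|---|
| Finite variance | $h\log K$ | $Kh$ |
| Finite variance, spread $K^c$ | $h\log K$ | $h\log^DK$ |
| Finite $p$-th moment | $O(h\log K)$ | $h+Kh^{p/(2p-2)}$ |
| Subgaussian | $O(h\log K)$ | $h+K\sqrt{h\log h}$ |

*Table 1: Order of the minimax budget divided by $\log(1/\delta)$, for fixed $D$, large $K$, $h\ge K$ and $\delta\le1/(KD)$.*

### 4.2 Sketch of Proof of Theorems 1 and 2

For the upper bound, one test in each round has radii comparable to the true estimation errors. It leaves only arms with small gaps active, so it is affordable. The algorithm cannot tell which test this is. It does not need to, because an arm is rejected only when all affordable tests agree.

For the lower bound, let $D=2$. Place two arms at $(0,Z)$ and $(Z,0)$ with $Z$ large, and the other $n$ arms at $-z_j$, where $z_j=(2^j,2^{n+1-j})$. In units proportional to $z_j$, arm $i$ is $2^{|i-j|}$ times farther from optimality than arm $j$. So each arm is the hard one for some choice of units, and in those units the others add only a constant factor to $H$. Rare jumps can move the mean of arm $j$ to $+z_j$, which makes it optimal. Until a jump is observed, the data reveal nothing about $j$.

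## 5 LEARNING THE UNITS

Lighter tails limit what rare jumps can hide, and sample variances become useful. Let $v_i^d$ be the standard deviation of $X_{i,1}^d$. Write $\Delta=\Delta_{(1)}$ and $g_{ab}^d=\theta_b^d-\theta_a^d$, and define
$$\widetilde{\mathrm m}(a,b)=\min_d\frac{g_{ab}^d\,\mathbb 1\{|g_{ab}^d|\ge\sigma_d\Delta/2\}}{\max(v_a^d,v_b^d)},\tag{5}$$
with $0/0=0$ and $\pm x/0=\pm\infty$ for $x>0$. Using $\widetilde{\mathrm m}$ in (1) gives *variance-aware gaps* $\widetilde\Delta_i$ and complexities $\widetilde H,\widetilde H_2$. Each difference is measured against the standard deviations of the two arms concerned.

**Lemma 3.** *We have $\widetilde\Delta_i\ge\Delta_i/2$. Hence $\widetilde H\le4H$ and $\widetilde H_2\le4H_2$.*

**Theorem 3.** *Let $\nu$ have $\mathcal G$-units $\sigma$, and let $T\ge4K$ and $\Delta_0=\min(\Delta,1)$. For a universal constant $c>0$, FE-Student satisfies*
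$$e_T(\nu)\le6KDR\exp\Bigg(-\frac{cT}{\widetilde H_2\log_2(2K)+K\sqrt{\log(e/\Delta_0)}/\Delta_0}\Bigg).$$

FE-Student takes no input other than $T$. Restarting it with doubled budgets makes it anytime, at the cost of a constant factor.

Given a target error $\delta$, we can remove the factor $\log K$ and allow any finite-variance noise. **FE-Quartile** sets
$$B=\big\lceil72\log\big(3KD\log_2(8K)/\delta\big)\big\rceil,\qquad\ell_r=2^{r-1}\lfloor T/(2KB)\rfloor.$$
In round $r$, it brings each active arm to $B\ell_r$ samples and splits them into $B$ blocks. It uses a single test, always deemed affordable. The interval $\widehat\theta_i^d\pm w_i^d$ runs from the $\lceil B/4\rceil$-th smallest to the $\lceil B/4\rceil$-th largest block mean. The algorithm stops when no pair remains or when the next round would exceed the budget.

**Theorem 4.** *Let $\nu$ have $\mathcal L_2$-units $\sigma$. Let $\ell^\star$ be the least integer $\ell\ge1$ such that*
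$$\mathbb E\max_{t\le\ell}|X_{i,t}^d-\theta_i^d|\le\ell\,\sigma_d\Delta/5000\quad\text{for all }i,d.$$
*FE-Quartile satisfies $e_T(\nu)\le\delta$ whenever $T\ge B(2304\widetilde H+2K\ell^\star)$.*

The term proportional to $K$ in Theorems 3 and 4 is a burn-in paid on every arm. With one objective, Theorem 1 needs no burn-in that grows with $1/\Delta$. With two, it is necessary.

**Theorem 5.** *Let $D\ge2$, $K\ge4$, $h\ge80$, $\delta\le1/(KD)$ and $U=(0,\infty)^D$. Up to universal constants,*
$$T^\star_{\mathcal G}(U,h,\delta)\asymp\big(h+K\sqrt{h\log h}\big)\log\frac1\delta,$$
$$T^\star_{\mathcal L_p}(U,h,\delta)\asymp\big(h+Kh^{\frac p{2p-2}}\big)\log\frac1\delta\qquad(2\le p\le\infty).$$

For subgaussian arms, the units can therefore be learned at constant-factor cost exactly when $h\gtrsim K^2\log K$. At $h=K$, adding a second objective raises the budget from $O(K\log K)$ to $\Theta(K^{3/2}\sqrt{\log K})$, in multiples of $\log(1/\delta)$.

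## 6 CONCLUSION

Single-objective elimination adapts to an unknown noise scale at a logarithmic cost. We have shown that this fails with two objectives, and we have determined the optimal cost under finite variance for any prior knowledge of the relative scales, and under lighter tails without prior knowledge.

This study is theoretical, and its constants are not optimized. Three questions remain open: the sharp dependence on $D$ in Corollary 1, the minimax budget when light tails and partial knowledge of the units are combined, and the cost of adapting to unknown correlations.

## References

- Audibert, Bubeck and Munos (2010). Best arm identification in multi-armed bandits. *COLT*.
- Auer, Chiang, Ortner and Drugan (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- Bahadur and Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*
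- Balagopalan, Li, Zhao, Nguyen, Daitche, Nassif and Jun (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- Carpentier and Locatelli (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Cho and Kallus (2026). Exploration in the limit. arXiv:2601.00084.
- Crepon, Garivier and Koolen (2024). Sequential learning of the Pareto front for multi-objective bandits. *AISTATS*.
- Degenne (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Genalti and Metelli (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.
- Glynn and Juneja (2018). Selecting the best system and multi-armed bandits. arXiv:1507.04564.
- Goldberger (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Hadiji and Stoltz (2023). Adaptation to the range in $K$-armed bandits. *JMLR*.
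- Jourdan, Degenne and Kaufmann (2023). Dealing with unknown variances in best-arm identification. *ALT*.
- Kagrecha, Nair and Jagannathan (2020). Statistically robust, risk-averse best arm identification in multi-armed bandits. arXiv:2008.13629.
- Karnin, Koren and Somekh (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Kearns and Saul (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- Kone, Kaufmann and Richert (2024). Bandit Pareto set identification: the fixed budget setting. *AISTATS*; arXiv:2311.03992.
- Kone, Jourdan and Kaufmann (2025). Pareto set identification with posterior sampling. *AISTATS*.
- Korolev and Shevtsova (2012). An improvement of the Berry–Esseen inequality with applications to Poisson and mixed Poisson random sums. *Scand. Actuar. J.*
- Kuchibhotla, Balakrishnan and Wasserman (2024). The HulC: confidence regions from convex hulls. *JRSS B*.
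- Lalitha, Kalantari, Ma, Deoras and Kveton (2023). Fixed-budget best-arm identification with heterogeneous reward variances. *UAI*.
- Lattimore and Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Maurer and Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Xue, Hong, Li, Wan, Cheng and Qiu (2026). Cost-aware multi-objective bandits: theory and application to budgeted LLM configuration evaluation. arXiv:2608.04333.

## A ANALYSIS OF FRONTIER ELIMINATION

### A.1 The Invariant

Let $\mu$ be either $\mathrm m$ or $\widetilde{\mathrm m}$. In both cases, $\max_b\mu(a,b)>0$ exactly when $a$ is sub-optimal. For $\widetilde{\mathrm m}$, this uses $\Delta_a^\star\ge\Delta$ for sub-optimal $a$. For each such arm, fix a maximizer $a^\star$.

Let $\mathcal P_r$ be the following property: before round $r$ no optimal arm has been rejected, and each sub-optimal arm $a$ has either been rejected or satisfies $(a,a^\star)\in P_r$. Property $\mathcal P_1$ holds. If $\mathcal P_r$ holds and $P_r=\emptyset$, the output is $\mathcal S^\star$.

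Call a test $w$ *$\eta$-accurate for $\mu$* in round $r$ if every $(a,b)\in P_r$ satisfies three conditions.

- **(T1)** If $a$ is optimal, then $a<_d^wb$ fails for some $d$. If $b=a^\star$, then $b<_d^wa$ fails for every $d$.
- **(T2)** If $\mu(a,b)>\eta$, then $a<_d^wb$ for every $d$. If $\mu(a,b)<-\eta$, then $b<_d^wa$ for some $d$.
- **(T3)** If there are several chains, $a\in\mathrm{Dom}_r(w)$ and $b=a^\star$, then $\widehat\theta_a\prec\widehat\theta_b$.

**Lemma 4.** *Suppose that $\mathcal P_r$ holds and $w$ is $\eta$-accurate for $\mu$. Then every arm of $V(P_r(w))$ has $\mu$-gap at most $2\eta$. If $w$ is also affordable, then $\mathcal P_{r+1}$ holds.*

*Proof.* Let $(a,b)\in P_r(w)$. By (T2), $\mu(a,b)^-\le\eta$. If $a$ is optimal, then $\max_{b'}\mu(a,b')\le0$. Suppose that $a$ is sub-optimal. It has not been rejected, since rejection removes all pairs $(a,\cdot)$. Thus $(a,a^\star)\in P_r$. As $a\notin\mathrm{Dom}_r(w)$, (T2) gives $\mu(a,a^\star)\le\eta$. In both cases $c(a,b)\le2\eta$, which proves the first claim.

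Now let $w$ be affordable. The arms rejected in round $r$ belong to $\mathrm{Dom}_r(w)$, so they are sub-optimal by (T1). Let $a$ be sub-optimal and not rejected by the end of the round. Then $(a,a^\star)\in P_r$, and $a\notin\mathrm{Dom}_r(w')$ for some affordable $w'$.

If $a\notin\mathrm{Dom}_r(w)$, then $(a,a^\star)\in P_r(w)$ by (T1). Otherwise, we check that no $d$ has $a^\star<_d^{w'}a$. With one chain, monotonicity forces $w'\ge w$, and (T1) applies. With several chains, (T3) applies. Hence $(a,a^\star)\in P_r(w')\subseteq P_{r+1}$. ∎

It therefore suffices to exhibit an accurate and affordable test in every round.

### A.2 Proof of Theorem 1

Let $\rho$ be $\rho_{u(\sigma)}$ for FE-$\rho$, and $\pi(L^{D-1})$ for FE-Spread. Put $k_r=2^{1-r}K/\rho$ and $\varepsilon_r=\frac1{10}\sqrt{k_r/H_2}$. Let $\mathcal E$ be the event that, for all $i,d,r$, the estimate based on the first $n_r$ samples satisfies $|\widehat\theta_i^d-\theta_i^d|\le\sigma_d\varepsilon_r/2$.

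Assume $\mathcal E$ and fix a round. Differences of means in objective $d$ are estimated within $e_d=\sigma_d\varepsilon_r$. The radii do not depend on the arm, so $a<_d^wb$ means $\widehat\theta_b^d-\widehat\theta_a^d>\tau_d$, where $\tau_d=2w^d$. We claim that some test, in a chain of price $\rho$, satisfies for all active $a,b$ and all $d$
$$a<_d^wb\ \Rightarrow\ g_{ab}^d>e_d,\qquad\qquad g_{ab}^d>5e_d\ \Rightarrow\ a<_d^wb.\tag{6}$$

Any $\tau_d\in[2e_d,4e_d]$ gives (6). For FE-$\rho$, take $t=\sigma_D\varepsilon_r$ in chain $u(\sigma)$.

For FE-Spread, we choose each coordinate separately. The available thresholds decrease by factors of two from $W^d$ to $\tau_{\min}=2^{1-L}W^d\le W^d/(2A)$.

- If $W^d\le2e_d$, take $\tau_d=W^d$. Both premises in (6) are then false.
- If $W^d>2e_d$ and $\tau_{\min}\le4e_d$, some threshold lies in $[2e_d,4e_d]$.
- If $\tau_{\min}>4e_d$, take $\tau_d=\tau_{\min}$. The first implication holds. The range of the true means is at least $W^d-e_d\ge3W^d/4$. By the spread assumption, any positive $g_{ab}^d$ is at least $3W^d/(4A)\ge3\tau_d/2>\tau_d+e_d$. This gives the second implication.

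The test in (6) is $5\varepsilon_r$-accurate for $\mathrm m$. The two implications give (T1) and (T2), respectively. If $a\in\mathrm{Dom}_r(w)$, then $\mathrm m(a,a^\star)>\varepsilon_r$, so $\widehat\theta_a\prec\widehat\theta_{a^\star}$ whenever $a^\star$ is active. This is (T3). By Lemma 4,
$$|V(P_r(w))|\le(10\varepsilon_r)^2H_2=k_r,$$
so the test is affordable. By induction, the output is correct on $\mathcal E$.

In case (a), the subgaussian tail bound and (3) show that each of the $KDR$ inequalities defining $\mathcal E$ fails with probability at most
$$2e^{-n_r\varepsilon_r^2/8}\le2e^{-T/(3200\rho H_2)}.$$

In case (b), we have $n_r\ge B$, so the block length satisfies $\ell=\lfloor n_r/B\rfloor\ge T/(8B\rho k_r)\ge16/\varepsilon_r^2$. By Chebyshev's inequality, a block mean deviates by more than $2\sigma_d/\sqrt\ell\le\sigma_d\varepsilon_r/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}\le\delta/(KDR)$. A union bound completes both cases. ∎

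### A.3 Proof of Theorem 3

Data-driven intervals need not contain the means. It is enough that they miss by little.

**Lemma 5.** *Suppose there is one chain and the intervals $I_i^d=\widehat\theta_i^d\pm w_i^d$ of the active arms satisfy, for some $\eta>0$ and $0\le\beta\le\Delta/24$,*
$$\operatorname{dist}(\theta_i^d,I_i^d)\le\beta\sigma_d,\qquad I_i^d\subseteq\theta_i^d\pm(\eta v_i^d+3\beta\sigma_d).$$
*Then $w$ is $4\eta$-accurate for $\widetilde{\mathrm m}$.*

*Proof.* By the first condition, $a<_d^wb$ implies $g_{ab}^d>-2\beta\sigma_d$. An optimal arm $a$ has $\mathrm m(a,b)\le-\Delta$ for every $b$. A sub-optimal arm has $g_{aa^\star}^d\ge\sigma_d\Delta/2$ for every $d$, because $\widetilde{\mathrm m}(a,a^\star)>0$. These facts give (T1).

Suppose that the $d$-th ratio in (5) exceeds $4\eta$. Then $g_{ab}^d>4\eta\max(v_a^d,v_b^d)$ and $g_{ab}^d\ge12\beta\sigma_d$. Averaging gives $g_{ab}^d>\eta(v_a^d+v_b^d)+6\beta\sigma_d$, so $a<_d^wb$. The ratios are antisymmetric in $(a,b)$, so (T2) follows. Condition (T3) is vacuous. ∎

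Let $\beta(\gamma)=15\gamma\sqrt{2\log(2/\gamma)}$, which is increasing on $(0,1]$, and let $\gamma_0=\Delta_0/\big(2000\sqrt{\log(e/\Delta_0)}\big)$. Since $\log(2/\gamma_0)\le(2+\log4000)\log(e/\Delta_0)$, we have $\beta(\gamma_0)\le\Delta/24$. With $\rho=\log_2(2K)$, put
$$E=\min\Big\{\frac{T\gamma_0}{4K},\ \frac T{2048\rho\widetilde H_2}\Big\},\qquad\gamma_r=E/n_r\le\gamma_0.$$

Consider the test $t=\sqrt{2\gamma_r}$ in round $r$. By Lemma 6 below, with probability at least $1-6KDRe^{-E}$, it satisfies Lemma 5 in every round, with $\eta=2\sqrt{2\gamma_r}$ and $\beta=\beta(\gamma_r)$. By Lemma 4 and (3), the number of arms it keeps is at most
$$(8\eta)^2\widetilde H_2=512E\widetilde H_2/n_r\le2^{1-r}K/\rho.$$
It is therefore affordable, and the output is correct by induction. ∎

### A.4 Proof of Theorem 4

Since $B\ell_1\ge T/(4K)$, at most $\log_2(8K)$ rounds fit in the budget. For i.i.d. variables $\zeta_t$, the quantity
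$$\mathbb E\max_{t\le\ell}|\zeta_t|=\int_0^\infty\big(1-\mathbb P(|\zeta_1|\le x)^\ell\big)\,dx$$
has a nonincreasing ratio to $\ell$. So every $\ell_r\ge\ell^\star$ satisfies the inequality defining $\ell^\star$.

By Lemma 7 below and a union bound, with probability at least $1-\delta$, Lemma 5 applies in every executed round with $\eta=3/\sqrt{\ell_r}$ and $\beta=202\Delta/5000\le\Delta/24$. Lemma 4 then maintains the invariant. It also shows that an arm active in round $r+1$ has $\widetilde\Delta_i\le24/\sqrt{\ell_r}$, that is, $\ell_{r+1}\le1152\widetilde\Delta_i^{-2}$.

The total number of samples requested, including those of any round about to start, is thus at most $T/2+1152B\widetilde H\le T$. Hence the algorithm stops only when no pair remains, and its output is correct. ∎

If $\sigma$ is known, use instead the intervals of radius $2\sigma_d/\sqrt{\ell_r}$ around the median of the block means. With probability at least $1-\delta$ they all contain the means, and the test is $8/\sqrt{\ell_r}$-accurate for $\mathrm m$. The same count shows that a budget $O(B(K+H))$ suffices.

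## B CONCENTRATION RESULTS

**Lemma 6.** *Let $X_1,\dots,X_n$ be i.i.d. and $\sigma$-subgaussian, with mean $\theta$ and standard deviation $v$. For $n\ge2$ and $0<\gamma\le1$, with probability at least $1-6e^{-n\gamma}$,*
$$|\bar X-\theta|\le\widehat s\sqrt{2\gamma}+\sigma\beta(\gamma),\qquad\widehat s\sqrt{2\gamma}\le v\sqrt{2\gamma}+\sigma\beta(\gamma).$$

*Proof.* Assume $\theta=0$ and $\sigma=1$. Let $M=\sqrt{2\log(2/\gamma)}\ge1$. Let $Y_t$ be $X_t$ clipped to $[-M,M]$, and let $Q_t=|X_t-Y_t|$. For $x\ge0$,
$$\mathbb P(Q_t>x)\le2e^{-(M+x)^2/2}\le\gamma e^{-x-x^2/2}.$$
So $\Psi_t=Q_t+Q_t^2/2$ satisfies $\mathbb P(\Psi_t>y)\le\gamma e^{-y}$. This gives $\mathbb EQ_t\le\gamma$ and $\mathbb Ee^{\Psi_t/2}\le1+\gamma$. By Markov's inequality, $\sum_t\Psi_t\le4n\gamma$ except with probability $e^{-n\gamma}$. In that case $\bar Q\le4\gamma$, and the sample standard deviation of $X-Y$ is at most $4\sqrt\gamma$.

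We apply Theorems 4 and 10 of Maurer and Pontil (2009) to the $Y_t$, which have range $2M$. Using $n/(n-1)\le2$, they state that
$$|\bar Y-\mathbb EY|\le\widehat s_Y\sqrt{2\gamma}+\tfrac{28}3M\gamma,\qquad\widehat s_Y\le\operatorname{sd}(Y)+4M\sqrt\gamma,$$
except with probabilities $4e^{-n\gamma}$ and $e^{-n\gamma}$, respectively.

Clipping is $1$-Lipschitz, so $\widehat s_Y\le\widehat s$ and $\operatorname{sd}(Y)\le v$. Therefore
$$|\bar X|\le\widehat s\sqrt{2\gamma}+\tfrac{28}3M\gamma+5\gamma,\qquad\widehat s\le v+8M\sqrt\gamma.$$
Both claims follow from $\beta(\gamma)=15M\gamma$. ∎

**Lemma 7.** *Take $B$ independent block means of $\ell$ i.i.d. samples with mean $\theta$ and standard deviation $v$. Let $I$ be their quartile interval, as in FE-Quartile, and let $\omega=\mathbb E\max_{t\le\ell}|X_t-\theta|$. With probability at least $1-3e^{-B/72}$,*
$$\operatorname{dist}(\theta,I)\le202\,\omega/\ell,\qquad I\subseteq\theta\pm3v/\sqrt\ell.$$

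*Proof.* Assume $\theta=0$ and $\omega>0$, and consider one block. With $M=20\omega$, Markov's inequality gives $\mathbb P(\max_t|X_t|>M)\le1/20$. Restricting to the event that exactly one $|X_t|$ exceeds $M$ yields
$$\omega\ge\tfrac{19}{20}\,\ell\,\mathbb E\big[|X_1|\mathbb 1\{|X_1|>M\}\big].$$
So the variables $Y_t$ clipped to $[-M,M]$ satisfy $\ell|\mathbb EY_1|\le2\omega$.

Let $\Sigma=\sum_t(Y_t-\mathbb EY_t)$ have standard deviation $\varsigma$. Its summands are bounded by $2M$. The i.i.d. Berry–Esseen inequality holds with constant $1/2$ (Korolev and Shevtsova, 2012), so $\mathbb P(\Sigma>0)\ge1/2-M/\varsigma$. This is at least $0.4$ if $\varsigma\ge10M$. If $\varsigma<10M$, Cantelli's inequality gives $\mathbb P(\Sigma\ge-10M)\ge1/2$. In both cases,
$$\mathbb P\Big(\sum_tX_t\ge-202\,\omega\Big)\ge0.4-0.05>1/3.$$

By Hoeffding's inequality, at least $B/4$ block means are $\ge-202\omega/\ell$, except with probability $e^{-B/72}$. The symmetric statement also holds, and together they give the first claim.

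Each block mean leaves $\pm3v/\sqrt\ell$ with probability at most $1/9$. So fewer than $B/4$ of them do, except with probability $e^{-B/72}$. This gives the second claim. ∎

## C LOWER BOUND

### C.1 A Family of Hard Instances

Call $(s,q)$ a *$\mathcal C$-jump* if $2s(\xi-q)/q\in\mathcal C$ for $\xi\sim\mathrm{Bernoulli}(q)$. Its *rate* is $\kappa=-\log(1-q)$.

**Lemma 8.** *The following pairs are $\mathcal C$-jumps.*

| $\mathcal C$ | Range of $s$ | $q$ | Rate |
|---|---|---|---|
| $\mathcal L_2$ | $s>0$ | $4s^2/(1+4s^2)$ | $\kappa\le4s^2$ |
| $\mathcal G$ | $s\ge1$ | $1-e^{-8s^2}$ | $\kappa=8s^2$ |
| $\mathcal L_p$ | $0<s\le1/4$ | $(2s)^{p/(p-1)}$ | $\kappa\le2q$ |
| $\mathcal G$ | $0<s\le1/4$ | $2s/\sqrt{\log(1/s)}$ | $\kappa\le2q$ |

*Proof.* The first row follows from $\operatorname{Var}\xi=q(1-q)$. The third follows from $\mathbb E|\xi-q|^p\le q$, or from $|\xi-q|\le1$ when $p=\infty$.

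By Kearns and Saul (1998), $\xi$ is subgaussian with variance proxy $(1-2q)/\big(2\log\frac{1-q}q\big)$. For $q\le1/2$ this is at most $1/(2\log(1/q))$, because $-\log(1-q)\le2q\log(1/q)$. Applying this bound to $1-\xi$ gives the second row, where $q\ge1/2$. In the fourth row $q\le\sqrt s\le1/2$, so $q^2\log(1/q)\ge2s^2$, as required. The rates follow from $\log(1+x)\le x$ and from $\kappa\le2q$ for $q\le1/2$. ∎

**Proposition 1.** *Let $z_1,\dots,z_n\in[1,Y]^D$ with $1\le n\le K-D$, and let $Z\ge Y\max(2,Y,\sqrt K)$. Let $(s_j,q_j)$ be $\mathcal C$-jumps with rates $\kappa_j$, and put*
$$G_j=D+1+\sum_{i=1}^n\min\Big\{1,\ \min_d(z_j^d/z_i^d)^2\Big\},\qquad\Lambda=\sum_{j=1}^n\frac1{\kappa_j}.$$
*There are instances $\nu^{(0)},\dots,\nu^{(n)}$, with mean coordinates among $0$, $\pm Z$ and $\pm z_j^d$, such that:*

1. *$\nu^{(0)}$ has $\mathcal C$-units proportional to $z_1$ in which $H$ is as small as desired.*
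2. *For $j\ge1$, $\nu^{(j)}$ has $\mathcal C$-units $z_j/s_j$, in which $H\le G_j/s_j^2$.*
3. *Every algorithm satisfies $\max_{0\le j\le n}e_T(\nu^{(j)})\ge\frac12e^{-T/\Lambda}$.*

*Proof.* All arms of $\nu^{(0)}$ are deterministic. There are $D$ *walls*: wall $d$ equals $0$ in coordinate $d$ and $Z$ in the others. *Candidate* $i$ equals $-z_i$. Any remaining arms are *fillers*, equal to $-Z$ in every coordinate. The Pareto set consists of the walls, and all gaps are positive. Any $\sigma$ gives valid units, which proves item 1.

In $\nu^{(j)}$, only candidate $j$ changes. Its $t$-th sample is $-z_j+2\xi_tz_j/q_j$, with $\xi_t$ i.i.d. $\mathrm{Bernoulli}(q_j)$. Its mean is $z_j$, and $z_j/s_j$ are $\mathcal C$-units. Write $s=s_j$.

**Step 1: gaps.** We first check that $c(a,b)\ge s$ for every pair.

- If $a$ is candidate $j$, then $\mathrm m(a,b)\le-s$ for every $b$. In particular, candidate $j$ is optimal.
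- If $a$ is another candidate, a filler, or the wall when $D=1$, then $\mathrm m(a,j)\ge s$.
- If $a$ is a wall and $D\ge2$, then in some coordinate $a$ has mean $Z\ge2Y$ and $b$ has mean at most $Y$. So $\mathrm m(a,b)\le-s$.

All gaps are therefore at least $s$. Since $Z\ge Y^2$, a candidate $i\ne j$ has $\mathrm m(i,\text{wall }d)=s\,z_i^d/z_j^d$. By Lemma 1, $\Delta_i\ge s\max_dz_i^d/z_j^d$. A filler $i$ has $\Delta_i\ge\mathrm m(i,j)\ge sZ/Y\ge s\sqrt K$. Summing the inverse squares gives item 2.

**Step 2: coupling.** Use the same internal randomness on all instances. Let $N_j$ be the number of pulls of candidate $j$ on $\nu^{(0)}$, and let $F$ be the event that the output on $\nu^{(0)}$ is correct. We may assume $\mathbb P(F)\ge1/2$, since otherwise item 3 holds.

If $\xi_1=\dots=\xi_{N_j}=0$, the runs on $\nu^{(0)}$ and $\nu^{(j)}$ coincide. On $F$, the common output is wrong for $\nu^{(j)}$. By Jensen's inequality,
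$$e_T(\nu^{(j)})\ge\mathbb E\big[\mathbb 1_Fe^{-\kappa_jN_j}\big]\ge\tfrac12\exp\big(-\kappa_j\mathbb E[N_j\mid F]\big).$$
Since $\sum_j\mathbb E[N_j\mid F]\le T$, some $j$ has $\kappa_j\mathbb E[N_j\mid F]\le T/\Lambda$. ∎

### C.2 Proof of Theorem 2

**Part (a).** Let $J_u=\lfloor\log_2(K/\rho_u)\rfloor$. We choose a finite set $\mathcal U$ of cells with $J_u\ge1$ such that
$$\sum_{u\in\mathcal U}\frac{J_u}{\rho_u}\ge\frac14,\qquad\sum_{u\in\mathcal U}\frac1{\rho_u}\le\frac12.\tag{7}$$
If one cell has $J_u/\rho_u\ge1/4$, take it alone. Otherwise, add cells until the first sum reaches $1/4$; it is then below $1/2$.

Rescale the representatives so that the vectors $y^u=\log_2\sigma^u$ have equal coordinate sums and nonnegative entries. For each $u\in\mathcal U$ and each *level* $k=0,\dots,J_u-1$, create $2^k$ candidates with $z=2^k\sigma^u$. By (7), there are at most $\sum_uK/\rho_u\le K/2\le K-D$ candidates.

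Fix a candidate $j$ at level $k$ of cell $u$. For $u'\in\mathcal U$, let $t(u')=\max_d(y_d^{u'}-y_d^u)\ge0$. The candidates of cell $u'$ contribute to $G_j$ at most
$$\sum_{k'\in\mathbb Z}2^{k'}\min\big\{1,4^{k-t(u')-k'}\big\}\le4\cdot2^{k-t(u')}.$$

Suppose that $t(u')\le t$ for an integer $t$. The coordinates of $y^{u'}-y^u$ sum to zero, so they lie in $[-(D-1)t,t]$. Hence $\|u'-u\|_\infty\le Dt$, which leaves at most $(2Dt+1)^{D-1}$ cells. It follows that
$$G_j\le C2^k,\qquad C=D+1+8\sum_{t\ge1}2^{-t}(2Dt+1)^{D-1}.$$
Each level of each cell therefore contributes at least $1/C$ to $\sum_j1/G_j$.

For a candidate $j$ of cell $u$, take $s_j^2=G_j\rho_u/h$. Then $\rho_uH\le h$ on $\nu^{(j)}$, and $s_j\ge1$ when $h\le1$. The first two rows of Lemma 8 give $\kappa_j\le8s_j^2$. Thus
$$\Lambda\ge\frac h{8C}\sum_{u\in\mathcal U}\frac{J_u}{\rho_u}\ge\frac h{32C},$$
and Proposition 1 proves (a).

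**Part (b).** Let $\lambda=\lfloor\log_2(A)/(4D)\rfloor$. Use the representatives $2^y$ with
$$y_1,\dots,y_{D-1}\in\{0,\dots,\lambda\},\qquad y_D=(D-1)\lambda-\sum_{d<D}y_d.$$
They occupy $N'=(\lambda+1)^{D-1}$ distinct cells. With $N=L^{D-1}$, we have $(8D)^{1-D}N\le N'\le N$, and so $\pi(N')\ge(8D)^{1-D}\pi(N)$.

Give these cells the price $\rho'=\max(2,\pi(N')/8)$. By Lemma 2, the construction of part (a) applies. We keep only the levels $k\le\lambda$. Since $J_u\le\log_2A\le4D(\lambda+1)$, at least a fraction $1/(4D)$ of the levels remains. Hence $\sum_j1/G_j\ge\rho'/(16DC)$.

All coordinates of the $z_j$ are now integers between $1$ and $Y=2^{D\lambda}\le A^{1/4}$. We may take $Z=\lfloor A/2\rfloor\ge A^{3/4}$. All mean coordinates are then integers in $[-Z,Z]$, so the spread is at most $A$. Taking $s_j^2=G_j\pi(N)/h$ gives $\pi(N)H\le h$ and
$$\Lambda\ge\frac{h\rho'}{128DC\,\pi(N)}\ge\frac h{C_D}.$$
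Proposition 1 completes the proof. ∎

### C.3 Proof of Corollary 1 and Remark 1

For the upper bound, give the price $\pi(N)$ to the cells meeting $U$ and the price $K$ to all others. Apply Lemma 2 and Theorem 1(b), noting that $B=O(\log(1/\delta))$.

For the lower bound, replace $\pi(N)$ by $\rho'=\max(2,\pi(N)/8)$ and choose the representatives of these cells in $U$. Apply Theorem 2(a) with $\rho'h$ in place of $h$. The resulting instance has units in $U$ and $H\le h$. An error of at most $\delta\le1/4$ then requires $T\ge\rho'h\log(1/\delta)/(2C_D)$. The statement on spread follows in the same way from FE-Spread and Theorem 2(b).

For Remark 1, assume $\binom D{\lfloor D/2\rfloor}\ge K\ge2D$. Take $K-D$ distinct vectors $z_j\in\{1,\sqrt K\}^D$, each with $\lfloor D/2\rfloor$ ones. Then $G_j\le D+3$. With $s_j^2=G_j/h$ and $\mathcal C=\mathcal L_2$, Proposition 1 applies with $\Lambda\ge Kh/(8(D+3))$. ∎

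### C.4 Proof of Theorem 5

**Upper bound.** The expected maximum in Theorem 4 is at most $\sigma_d\ell^{1/p}$ for $\mathcal L_p$, and at most $\sigma_d\sqrt{2\log(2\ell)}$ for $\mathcal G$. Since $\Delta^{-2}\le h$, we get $\ell^\star=O(h^{p/(2p-2)})$ and $\ell^\star=O(\sqrt{h\log h})$, respectively. Lemma 3 and $B=O(\log(1/\delta))$ give the bound.

**The term proportional to $K$.** It suffices to treat $D=2$, since duplicating an objective leaves the gaps unchanged. Take $n=K-2$ and $z_j=(2^j,2^{n+1-j})$. Then $G_j\le3+\sum_{i\in\mathbb Z}4^{-|i|}<5$.

With $s_j=\sqrt{5/h}\le1/4$, all the instances of Proposition 1 have $H\le h$. The last two rows of Lemma 8 give $\Lambda\ge cKh^{p/(2p-2)}$ for $\mathcal L_p$ and $\Lambda\ge cK\sqrt{h\log h}$ for $\mathcal G$, with $c>0$ universal. An error of at most $\delta$ requires $T\ge\Lambda\log(1/(2\delta))$.

**The term $h$.** Let all objectives be copies of one scalar, and let $s=\sqrt{3/h}$. Arm 1 is constantly $0$. Arm 2 takes values $\pm1/2$, with mean $s$ in one instance and $-s$ in another. The other arms are constantly $-s\sqrt K$.

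Both instances have units $(1,\dots,1)$ in every class, with $H\le h$, and their Pareto sets differ. One pull has Kullback–Leibler divergence at most $16s^2$. By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1), one of the two errors is at least $\frac14e^{-48T/h}$. As $\delta\le1/8$, this forces $T\ge h\log(1/\delta)/144$. ∎

## D TECHNICAL LEMMAS

*Proof of Lemma 1.* Write $\mathrm M=-\mathrm m$. By Lemma 1 of Kone et al. (2024), their gap is $\Delta_i^\star$ for a sub-optimal arm, and
$$\min_{j\ne i}\min\big\{\mathrm M(i,j),\ \mathrm M(j,i)^++(\Delta_j^\star)^+\big\}$$
for an optimal arm. In the optimal case, the two terms are $c(i,j)$ and $c(j,i)$, so the definitions agree.

Let $i$ be sub-optimal, and let $i^\star$ attain $\Delta_i^\star$. Then $\min_jc(i,j)=\Delta_i^\star$, and $c(i^\star,i)\ge-\mathrm m(i^\star,i)\ge\Delta_i^\star$. For $j\notin\{i,i^\star\}$, we have $\Delta_j^\star\ge\mathrm m(j,i^\star)\ge\mathrm m(j,i)+\Delta_i^\star$. Hence $c(j,i)\ge\Delta_j^\star-\mathrm m(j,i)\ge\Delta_i^\star$. ∎

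*Proof of Lemma 2.* The first claim is immediate if $\pi(N)=K$. Otherwise $N<K$ and $\pi(N)\ge N$, so $N\lfloor\log_2(K/\pi(N))\rfloor\le N\log_2(K/N)\le\pi(N)$.

For the second claim, a single chain of price $2$ contributes at least $1/2$. Otherwise the price is $\rho=\pi(N)/8$. With $x=K/\bar N\ge1$, we have $K/\rho\ge8x/\log_2(2x)\ge4\sqrt x$. Thus $\lfloor\log_2(K/\rho)\rfloor\ge\frac12\log_2(2x)$, and $\mathcal K\ge4$. ∎

*Proof of Lemma 3.* Fix a pair and let $c=c(a,b)\ge\Delta$. Recall that $v_i^d\le\sigma_d$. If $\Delta_a^\star\ge c/2$, some $b'$ has $g_{ab'}^d\ge\sigma_dc/2$ for every $d$, so $\widetilde{\mathrm m}(a,b')\ge c/2$. Otherwise, some $d$ has $g_{ab}^d\le-\sigma_dc/2$, so $\widetilde{\mathrm m}(a,b)\le-c/2$. In both cases, the quantity $c(a,b)$ computed from $\widetilde{\mathrm m}$ is at least $c/2$. ∎
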